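# Finite-Memory Machines of Nearly Quadratic Size for Sequential Decision from Individual Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract—Merhav and Feder showed that, on every individual sequence, a Markovian machine comes within $\epsilon$ of any deterministic or randomized $M$-state machine. For a bounded loss on $A$ letters, their machine has $M^{O(\epsilon^{-2}\ln A)}$ states. We reduce this to $M^{2+o(1)}$, for every fixed $\epsilon$ and every alphabet, by letting the Markov strategy vary periodically in time and fitting its next-state function to the competitor. The count includes the clock. The exponent 2 is optimal for finite-memory machines, and even binary prediction requires $M^{2-O(\epsilon)}$ states. Time variation is necessary: a time-invariant Markov predictor, of any order and in any implementation, requires $M^{\Omega(\epsilon^{-2})}$ states.**

***Index Terms*—Individual sequences, finite-state machines, Markov strategies, derandomization, state complexity.**

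## I. Introduction

In prediction, compression and gambling, a decision $b_t$ is made before a letter $x_t$ is revealed, and a loss $l(b_t,x_t)$ is then paid. A finite-state machine $E$ decides by $b_t=f(S_t)$ and draws $S_{t+1}$ from a law that depends on $(x_t,S_t)$. Deterministic machines are a special case. The performance of $E$ on an individual sequence $x^n$ is

$$u(x^n;E)=\mathbb E\,\frac1n\sum_{t=1}^n l(f(S_t),x_t).$$

Extending a result on binary prediction [5], Merhav and Feder [8, Theorems 2 and 4] compared any $M$-state machine $E$ with the best $k$th-order Markovian machine $\mathcal M_k$, whose state is the last $k$ letters. Up to edge effects, their bound is

$$u(x^n;\mathcal M_k)\le u(x^n;E)+\left(\frac{2C\ln M}{k+1}\right)^{\alpha/2}.\tag{1}$$

The constants $C$ and $\alpha\le2$ come from a regularity condition, their Assumption B, and $\alpha=1$ for a general bounded loss. Thus neither randomization nor memory of the remote past is needed. As they note, the price is large: accuracy $\epsilon$ takes $A^k=M^{O(\epsilon^{-2/\alpha}\ln A)}$ states.

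Later work has kept this price. Sharan, Kakade, Liang and Valiant [12] proved an analogue of (1) for hidden Markov sources and showed that its window length has the right order. Cifuentes, Figueira, Bendersky and Moroni [4] applied the argument of [5] to probabilistic, quantum and counter automata, again through a machine that stores the whole window.

A machine may depend only on a window without storing it. Call a deterministic machine *finite-memory* if, for some $k$ and all inputs,

$$b_t=F_t(x_{t-k},\dots,x_{t-1}),\qquad t>k.$$

Call it *time-invariant* if $F_t$ does not depend on $t$. There is no external clock, so any dependence on $t$ must be paid for in states. Let $N(M,\epsilon)$ be the least $N$ with the following property: for every alphabet, loss with values in $[0,1]$, randomized $M$-state machine $E$ and sequence $x^n$, some finite-memory machine $E'$ with at most $N$ states has $u(x^n;E')\le u(x^n;E)+\epsilon$. Our main result is

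$$N(M,\epsilon)=M^{2+o(1)}\quad\text{as }M\to\infty,\quad\text{for every fixed }0<\epsilon<1/4.\tag{2}$$

The exponent depends on neither the accuracy nor the alphabet. Unlike that of $\mathcal M_k$, the next-state function of $E'$ depends on $E$.

The construction draws on online learning. Feige, Koren and Tennenholtz [6] competed with finite-state policies by guessing a state, testing it against a threshold, and using the stability of averages across most time scales. Their guarantee needs a horizon exponential in $M$. Peng and Zhang [10] gave learners with memory sublinear in the number of experts, and polylogarithmic memory was reached in [9]; see also [2]. Polylogarithmically many bits still means superpolynomially many states. Obtaining finite memory by periodic restarts is a standard device [11].

Section II solves a tracking problem with little memory. Section III deduces the upper bound in (2). Section IV gives the lower bound and shows that time-invariant machines cannot improve the order of the exponent given by (1). Throughout, $M\ge2$, $[M]=\{1,\dots,M\}$, and $c$ denotes positive absolute constants that may differ between occurrences.

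## II. Tracking a Trajectory

An *environment* of length $L$ consists of maps $g_t:[M]\to[M]$ and costs $c_t:[M]\to\{0,1\}$, for $1\le t\le L$. A *trajectory* is a sequence satisfying $s_{t+1}=g_t(s_t)$.

A *tracker* has a pointer $y\in[M]$ and a register with $W$ values. It can read the time and a table of random numbers drawn in advance. At the start of step $t$ it may *jump*, replacing $y$ by a fresh uniform element of $[M]$ from the table. It then pays and observes $c_t(y)$, and the pointer moves to $g_t(y)$. Past observations are remembered only through the register. The tracker has *regret* at most $\Delta$ if, in every environment, its expected average cost exceeds that of each trajectory by at most $\Delta$.

**Theorem 1:** For all integers $d\ge7$ and $J\ge8d^3$, there is a tracker with regret at most $7/d$ whose length and register size satisfy

$$LW\le M^{1+9d^3/J}J^{cdJ}.\tag{3}$$

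The tracker searches for a good trajectory on $J$ time scales. A wrong trajectory can delay the search only by performing well, and then following it lowers the cost. Since costs are bounded, this can have a substantial effect on only a few scales. On the others, a large regret makes the probability of finding the good trajectory grow almost in proportion to the time spent.

*Proof of Theorem 1:* Set

$$\eta=\frac1d,\quad \delta=\frac1{4dJ},\quad D=4d^3,\quad R=\delta^{-7},\quad K=R\left\lceil M^{1/(J-D)}\right\rceil,\quad L=(RK)^J,$$

and let $\Theta=\{\eta,2\eta,\dots,1\}$. A $0$-block is one step. A $j$-block consists of $R$ consecutive *episodes*, each made of $K$ consecutive $(j-1)$-blocks. These $RK$ blocks are its *children*.

*Step 1: Construction.* We define routines $\mathrm{Play}_j$ and $\mathrm{Seek}_j$ on $j$-blocks, and $\mathrm{Test}_{j,\theta}$ on their episodes. Every call uses its own random numbers and begins with a jump, so its behavior is independent of what preceded it. $\mathrm{Play}_0$ and $\mathrm{Seek}_0$ only jump. For $j\ge1$ the routines are as follows.

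- $\mathrm{Test}_{j,*}$ runs $\mathrm{Play}_{j-1}$ on every child.
- $\mathrm{Test}_{j,\theta}$, for $\theta\in\Theta$, starts *free*. On a child where it is free, with probability $1-\delta^2$ it runs $\mathrm{Play}_{j-1}$ and stays free. Otherwise it *probes*: it runs $\mathrm{Seek}_{j-1}$, sets a counter to zero, and *holds* from the next child on. On a held child it never jumps. It samples the cost at one uniformly chosen step and adds that bit minus $\theta$ to the counter. If the counter then exceeds $d$, the routine is free at the next child.
- $\mathrm{Play}_j$ keeps a score $Z(\theta)$, initially zero, for each $\theta\in\Theta\cup\{*\}$. In each episode, with probability $\delta$, it picks $\theta$ uniformly, runs $\mathrm{Test}_{j,\theta}$, and adds to $Z(\theta)$ the cost at one uniformly chosen step. Otherwise it runs $\mathrm{Test}_{j,\theta}$ with $\theta$ drawn in proportion to $\exp\{-Z(\theta)\sqrt{8\ln(d+1)/R}\}$.
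- $\mathrm{Seek}_j$, with probability $1/2$, runs $\mathrm{Seek}_{j-1}$ on one uniformly chosen child. Otherwise it runs $\mathrm{Test}_{j,\theta}$ on one uniformly chosen episode, with $\theta$ uniform in $\Theta$. Apart from its initial jump, it makes no jumps outside the chosen part.

The tracker is $\mathrm{Play}_J$. For each level, the register stores the active routine, the current $\theta$, the mode of the test and the scores. These take at most $12(d+1)(R+1)^{d+1}$ values. Sampling times and the choices made by Seek are reread from the table.

A level that is holding calls no lower routine, so one counter serves all levels. Its value is a multiple of $\eta$ in $[-K,d+1]$. Hence $LW\le M^{(J+1)/(J-D)}J^{cdJ}$, which gives (3) because $J\ge2D$.

*Step 2: Cost of Play.* Fix an environment and a trajectory, called the *target*. For a $j$-block $I$, define

- $m(I)$, the average cost of the target on $I$;
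- $a(I)$, the expected average cost of $\mathrm{Play}_j$ on $I$;
- $p(I)$, the probability that $\mathrm{Seek}_j$, run on $I$, ends with the pointer on the target.

For a $0$-block, $p(I)\ge1/M$. For $j\ge1$, let $\langle\cdot\rangle$ denote the average over the children $C$ of $I$. Let $h_\theta(C)$ be the probability that $\mathrm{Test}_{j,\theta}$, run on the episode of $C$, holds on $C$. We claim that

$$a(I)\le\langle a(C)\rangle+2\delta,\tag{4}$$

$$a(I)\le\langle a(C)\rangle-\big\langle h_\theta(C)\,(a(C)-\theta)\big\rangle+3\delta,\qquad\theta\in\Theta.\tag{5}$$

Let $v_e(\theta)$ be the expected average cost of $\mathrm{Test}_{j,\theta}$ on episode $e$. Let $\pi_e$ be the exponential-weights distribution in that episode, and $z_e$ the vector of score increments. For any vectors $z_e\in[0,1]^{d+1}$, these weights satisfy [3, Theorem 2.2]

$$\sum_e\pi_e\cdot z_e\le\min_\theta\sum_e z_e(\theta)+\sqrt{R\ln(d+1)/2}.$$

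Given the earlier episodes, $z_e$ has mean $\delta v_e/(d+1)$. Therefore, for every $\theta$,

$$a(I)\le\delta+\frac1R\sum_e v_e(\theta)+\frac{d+1}\delta\sqrt{\frac{\ln(d+1)}{2R}}\le\frac1R\sum_e v_e(\theta)+2\delta.$$

Taking $\theta=*$ gives (4).

For $\theta\in\Theta$, the counter never exceeds $d+1$. The bits sampled during a hold of $r$ children thus sum to at most $r\theta+d+1$. Each bit is unbiased for the average cost on its child. The probe preceding the hold has average cost at most one, and an episode has at most $\delta^2K$ probes in expectation. Hence

$$\frac1R\sum_ev_e(\theta)\le\big\langle(1-h_\theta(C))a(C)+h_\theta(C)\theta\big\rangle+(d+2)\delta^2,$$

and (5) follows.

*Step 3: Good children.* Call a block $I$ of positive level *deficient* if $a(I)-m(I)\ge5\eta$. For such a block, choose $\theta\in\Theta$ with $m(I)+2\eta\le\theta<m(I)+3\eta$. Call a child $C$ *good* if both conditions below hold, and *bad* otherwise.

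1. $h_\theta(C)\le1/2$.
2. On every run of consecutive children that starts just after $C$ and stays in its episode, the average of $m$ is at most $m(I)+\eta$.

We show that the fraction of bad children is at most

$$\phi(I)=d^2\big\langle(m(C)-m(I))^2\big\rangle+2d\big(\langle a(C)\rangle-a(I)+3\delta\big)+\frac{d^2}2\big\langle(a(C)-a(I))^2\big\rangle.$$

By (4), this expression is nonnegative for every block of positive level.

For condition 2, scan an episode from the left. At the first failing index $i$, choose a violating run $i+1,\dots,i+r$, charge the indices $i,\dots,i+r-1$ to it, and resume at $i+r$. The chosen runs are disjoint. On each of them, the average of $(m(C)-m(I))^2$ exceeds $\eta^2$. So the first term of $\phi$ bounds the fraction failing condition 2.

For condition 1, the inequalities $a(I)-\theta\ge2\eta$ and $|z|\le\eta+z^2/(4\eta)$ give

$$h_\theta(C)(a(C)-\theta)\ge\eta h_\theta(C)-\frac{(a(C)-a(I))^2}{4\eta}.$$

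By (5), the last two terms of $\phi$ therefore bound $2\langle h_\theta(C)\rangle$, which bounds the fraction failing condition 1.

*Step 4: Success of Seek.* Let $I$ be deficient and $C$ good. Suppose $\mathrm{Test}_{j,\theta}$ probes at $C$ and ends the probe on the target. While it holds, its samples are independent bits $Y_i$, whose means are the target's average costs on the following children. By condition 2, the counter after $r$ samples is at most

$$V_r=\sum_{i\le r}(Y_i-\mathbb EY_i-\eta).$$

Hoeffding's lemma makes $e^{8\eta V_r}$ a supermartingale. By the maximal inequality, the counter ever exceeds $d$ with probability at most $e^{-8}<1/2$.

Thus, with probability at least $\frac12\delta^2p(C)\cdot\frac12$, the test probes at $C$, finds the target and keeps it to the end of the episode. These events are disjoint for different $C$, because $C$ is then the last probe. Adding the two branches of Seek gives

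$$p(I)\ge\frac1{2RK}\sum_Cp(C)+\frac{\delta^2}{8Rd}\sum_{C\text{ good}}p(C)\ge\delta^{10}\sum_Cp(C)K^{-\mathbf 1\{C\text{ bad}\}}.\tag{6}$$

*Step 5: Conclusion.* Suppose $a-m>7\eta$ on the whole block $I_J$. Choose a random chain $I_J\supset\dots\supset I_0$ by taking a uniform child at each level.

By (4), each descent lowers $a-m$ by at most $2\delta$ in conditional mean, and $2J\delta=\eta/2$. Stop at the first nondeficient block among $I_J,\dots,I_1$, or at $I_0$ if there is none. Optional stopping gives

$$7\eta-\eta/2\le5\eta+\Pr\{I_J,\dots,I_1\text{ are all deficient}\},$$

so this probability is at least $\eta$.

Along the chain, $m$ is a martingale in $[0,1]$, so its squared increments have total expectation at most $1/4$. Also, (4) gives

$$\big\langle(a(C)-a(I))^2\big\rangle\le\langle a(C)^2\rangle-a(I)^2+4\delta.$$

Telescoping,

$$\mathbb E\sum_{j=1}^J\phi(I_j)\le\frac{d^2}4+2d(1+3J\delta)+\frac{d^2}2(1+4J\delta)\le2d^2.$$

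By Markov's inequality, the chain passes from a deficient block to a bad child more than $D$ times with probability at most $\eta/2$. So at least $\eta L/2$ of the $L$ chains have $I_J,\dots,I_1$ all deficient and contain at most $D$ bad children. Iterating (6) and keeping these chains yields

$$p(I_J)\ge\frac{\eta L}{2M}\,\delta^{10J}K^{-D}=\frac{\eta}{2M}\,\delta^{3J}K^{J-D}\ge\frac\eta2\,\delta^{-J/2}>1.$$

This is impossible, so the regret is at most $7\eta$. □

## III. Finite-Memory Machines

Once the random choices of a finite-state machine are fixed, its state sequence is a trajectory. A deterministic machine can therefore compete with it by running a tracker and restarting every $L$ steps. The pointer costs a factor $M$ in states, the clock $M^{1+o(1)}$, and the register $M^{o(1)}$.

**Theorem 2:** Let $0<\epsilon\le1/2$ and $d=\lceil14/\epsilon\rceil$. For every integer $J\ge8d^3$,

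$$N(M,\epsilon)\le M^{2+9d^3/J}J^{cdJ}.\tag{7}$$

In particular, for fixed $\epsilon$ and all large $M$,

$$N(M,\epsilon)\le M^2\exp\left(c\,\epsilon^{-2}\sqrt{\ln M\,\ln\ln M}\right).\tag{8}$$

Moreover, for all $M\ge2$,

$$N(M,\epsilon)\le(M/\epsilon)^{c\ln(1/\epsilon)}.\tag{9}$$

See the Appendix for the proof. It also shows that the machine can be drawn at random without knowledge of the sequence, with expected excess loss at most $\epsilon$ on every sufficiently long sequence. Bound (9) supplements (8) when $\epsilon$ is small relative to $M$.

Theorem 2 covers every loss allowed in (1). Assumption B of [8] states that the Bayes decision $b^*(Q)$ for a law $Q$ has excess risk at most $C\|P-Q\|_1^\alpha$ under any law $P$. Taking $P$ to be a point mass gives

$$0\le l(b^*(Q),x)-\min_bl(b,x)\le2^\alpha C.$$

The best output function of a machine uses only Bayes decisions. Subtracting $\min_bl(b,x)$ and rescaling therefore reduces the problem to a loss in $[0,1]$.

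The theorem also bounds the value of randomization: a randomized $M$-state machine can be replaced, to any fixed accuracy, by a deterministic one with $M^{2+o(1)}$ states.

## IV. Lower Bounds

The competitors in this section are deterministic. *Binary prediction* means binary letters, binary decisions and Hamming loss.

**Theorem 3:**

(a) For every $0<\epsilon<1/4$ there is $c_\epsilon>0$ such that $N(M,\epsilon)\ge c_\epsilon M^2/\ln^2M$ for all large $M$.

(b) Let $0<\epsilon\le2^{-11}$. For all large $M$, there are an $M$-state binary predictor $E$ and a sequence $x^n$ such that every finite-memory machine with at most $M^{2-c\epsilon}$ states has loss greater than $u(x^n;E)+\epsilon$.

Part (a) and (8) prove (2). The alphabet in (a) grows with $M$. Part (b) shows that, even on two letters, no exponent below 2 works for all accuracies.

**Theorem 4:** Let $0<\epsilon\le2^{-9}$. For all large $M$, there are an $M$-state binary predictor $E$ and a sequence $x^n$ such that every time-invariant finite-memory machine with at most $M^{c/\epsilon^2}$ states has loss greater than $u(x^n;E)+\epsilon$.

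This holds for every Markov order, even if the machine is designed for $E$ and $x^n$. The clock in Theorem 2 is therefore necessary. By contrast, when only the window length is counted, time invariance does not affect the order of the regret against fixed actions [11].

Both proofs, given in the Appendix, rest on the fact that an input word fixes at most one state in each phase of a finite-memory machine. We combine this with a product-set argument of the kind used in communication complexity [1], and with a moment condition similar to the extractor condition of [7].

We do not know whether $N(M,\epsilon)$ is bounded by a polynomial in $M/\epsilon$. Nor do we know whether deterministic machines without the finite-memory property can match randomized ones with an exponent below 2.

## Appendix

### A. Proof of Theorem 2

Write the transitions of $E$ as $S_{t+1}=g(x_t,S_t,V_t)$, with $V_t$ independent and uniform on $[0,1]$. Take the tracker of Theorem 1, whose regret is at most $\epsilon/2$. Let $\omega$ consist of its table and independent uniform variables $U_1,V_1,\dots,U_L,V_L$. A block of letters $y_1,\dots,y_L$ defines the environment

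$$g_i(s)=g(y_i,s,V_i),\qquad c_i(s)=\mathbf 1\{U_i<l(f(s),y_i)\}.$$

For fixed $\omega$, let $E_\omega$ run the tracker on successive blocks of $L$ letters, restarting with the same $\omega$ on each block. Its state consists of the position in the block, the pointer after any jump, and the register. Its decision is $f$ of the pointer. This machine is deterministic and has at most $MLW$ states. Its decision depends only on the time and the preceding letters of the current block, so it is finite-memory.

Fix a complete block of $x^n$. Independently of $\omega$, draw a state $S$ from the law of the state of $E$ at the start of that block. The trajectory from $S$ has the law of the states of $E$ on the block. Apply the regret bound conditionally on $S$ and all the $U_i,V_i$. At step $i$, both the pointer and the trajectory are independent of $U_i$, so their expected costs equal their expected losses. Summing over blocks,

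$$\mathbb E_\omega\,u(x^n;E_\omega)\le u(x^n;E)+\epsilon/2+L/n.$$

If $n\ge2L/\epsilon$, some $\omega$ gives the required machine. If $n<2L/\epsilon$, use a cyclic counter with $n$ states that outputs at time $t$ the best of the decisions $f(s)$ for $x_t$. Its output depends only on the time. In both cases $2MLW/\epsilon$ states suffice, which proves (7). Taking $J=\lceil d\sqrt{\ln M/\ln\ln M}\rceil$ gives (8).

For (9), allow a tracker to have several pointers. It observes all their costs and designates before each step the one it pays for. Its *size* is $LW$ times the number of joint pointer values. The reduction above applies unchanged, with the size in place of $MLW$. We use a simple form of the bootstrapping of [10], [9].

*Claim.* A tracker $\mathcal T$ with regret at most $\Delta\le1$ can be turned into one with regret at most $7\Delta/8$, multiplying its size by at most $(2M/\Delta)^c$.

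Starting from a trivial tracker and applying the claim $O(\ln(1/\epsilon))$ times proves (9).

To prove the claim, set $\rho=\Delta/30$, $w=\lceil64/\Delta^2\rceil$ and $K=\lceil6M/\rho\rceil$. Run $\mathcal T$ independently $wK$ times in succession, in $K$ *rounds* of $w$ runs. Sample one uniform step of each run. The *advantage* of a path in a round is the average, over the sampled steps, of the cost of $\mathcal T$ minus the cost of the path.

Add one pointer, initially free. If it is free at the start of a round, then with probability $\rho$ it jumps and begins a hold with that round. It is the designated pointer during a hold, and otherwise we follow $\mathcal T$. A hold ends after the first round at which its running sum of (advantage $-\Delta/4$) is negative. It suffices to store a flag, the length of the hold and the integer sum of the sampled differences. This gives the size bound.

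The running sum of each hold ends at or above $-5/4$. So if $H$ rounds are held, the expected saving over $\mathcal T$, in average cost, is at least

$$\frac{\Delta\,\mathbb EH}{4K}-\frac{5\rho}4.$$

Let $d_i$ be the target's advantage in round $i$. Call $i$ a *leader* if $\sum_{j=i}^r(d_j-\Delta/4)\ge0$ for all $i\le r\le K$. The nonleaders split into intervals of negative sum: take the shortest such interval starting at the first nonleader, note that all its members are nonleaders, and repeat. Hence the number $\Lambda$ of leaders satisfies

$$\tfrac34\Delta\Lambda\ge\sum_i(d_i-\Delta/4)-\sum_i(d_i-\Delta)_+.$$

Condition on the runs of $\mathcal T$ and the sampled steps, which determine the leaders. Whenever the new pointer is free at a leader, it jumps to the target with probability $\rho/M$, and then holds to the end. The expected number of leaders at which it is free is thus at most $M/\rho$. Therefore $\mathbb EH\ge\mathbb E\Lambda-M/\rho$.

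Finally, $\mathbb Ed_i\le\Delta$ and $\operatorname{Var}d_i\le1/w$, so $\mathbb E(d_i-\Delta)_+\le w^{-1/2}$. With $\bar d=K^{-1}\sum_i\mathbb Ed_i\le\Delta$, the new regret is at most

$$\bar d-\frac13\left(\bar d-\frac\Delta4-\frac1{\sqrt w}\right)+\frac{\Delta M}{4\rho K}+\frac{5\rho}4\le\frac{3\Delta}4+3\cdot\frac\Delta{24}=\frac{7\Delta}8.\qquad\square$$

### B. Fixed Points of Finite-Memory Machines

From now on the alphabet and the decision set are finite, and the loss takes values in $\{0,1\}$. We delete unreachable states and merge states that give the same outputs on all continuations. This changes no output. Consider a resulting finite-memory machine with at most $N$ states.

**Lemma 1:** There are disjoint sets of states $Z^{(0)},\dots,Z^{(P-1)}$, called *phases*, such that every letter maps each phase into the next one cyclically, and all sufficiently long inputs lead into their union $\mathcal Z$. A nonempty word whose length is divisible by $P$ has exactly one fixed point in each phase, and repeating the word leads to it from anywhere in that phase. Other nonempty words have no fixed point in $\mathcal Z$. For a time-invariant machine, $P=1$.

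*Proof:* Let $Z_t$ be the set of states reachable at time $t$. Since $Z_t$ determines $Z_{t+1}$, these sets eventually cycle through $P$ distinct sets, which we take as the phases.

A word of length $k$ sends any two states of $Z_t$ to states with identical future outputs, and hence to the same state. So if $Z_t$ and $Z_{t'}$ intersect, then $Z_{t+k}=Z_{t'+k}$. It follows that distinct phases are disjoint.

A word of length divisible by $P$ maps each phase into itself, and some power of it is constant there. Any other word moves each phase into a different one. In the time-invariant case, a word of length $k$ sends all states to a single state, so $Z_{t+k}$ does not depend on $t$. □

We feed the machine *pieces*, which are words of a fixed length $\lambda$. Let $\{\nu_s:s\in\Sigma\}$ be a finite family of laws on pieces, and let $\nu=\operatorname{avg}_s\nu_s$. Assume the following, for some $\kappa$, $u_0$ and integer $q\ge1$.

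- (F1) $\nu_s\ge\nu/2$ for every $s$.
- (F2) For every function $\psi$ with values in $[0,1]$, $\ \operatorname{avg}_s(\mathbb E_{\nu_s}\psi-\mathbb E_\nu\psi)^2\le\kappa(\mathbb E_\nu\psi)^{2-1/q}$.
- (F3) Every sequential strategy has expected per-letter loss at least $u_0$ on a piece drawn from $\nu$.

Suppose $P$ divides $r\lambda$, and fix a phase. Run the machine on a word of $r$ pieces, starting from that word's fixed point in the phase. The *transcript* of the word lists the state at the start of each piece and the total loss on each piece.

**Lemma 2:** The total variation distance between the laws of the transcript under $\nu^r$ and $\nu_s^r$, averaged over $s$, is at most

$$\tau_r=\Big(r\kappa\,\big(N^2(\lambda+1)\big)^{1/q}\Big)^{1/2}.$$

*Proof:* Consider a transcript $(z_i,e_i)_{i\le r}$, and put $z_{r+1}=z_1$. Let $B_i$ be the set of pieces that take $z_i$ to $z_{i+1}$ with loss $e_i$. Every word in $B_1\times\dots\times B_r$ fixes $z_1$. By uniqueness of the fixed point, this product is exactly the set of words with the given transcript.

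Write $\ell_s(B)=\nu_s(B)/\nu(B)$. The relative entropy of the first transcript law with respect to the second is then

$$-\sum_{i=1}^r\mathbb E_{\nu^r}\ln\ell_s(B_i).$$

For $\ell\ge1/2$ we have $-\ln\ell\le1-\ell+(\ell-1)^2$. Since $\operatorname{avg}_s\ell_s(B)=1$, conditions (F1) and (F2) give

$$\operatorname{avg}_s\big[-\ln\ell_s(B)\big]\le\kappa\,\nu(B)^{-1/q}.$$

There are at most $N^2(\lambda+1)$ possible sets $B_i$. Under $\nu^r$, the event $B_i=B$ has probability at most $\nu(B)$, because it requires the $i$th piece to lie in $B$. Hence $\mathbb E_{\nu^r}\,\nu(B_i)^{-1}\le N^2(\lambda+1)$. The inequalities of Jensen and Pinsker complete the proof. □

Let $\psi_z$ be the per-letter loss on a piece read from state $z$. Independent pieces from $\nu_s$ make the states at piece boundaries a Markov chain, with transition matrix $Q_s$. Let $u_s$ be the minimum of $\sum_z\pi(z)\mathbb E_{\nu_s}\psi_z$ over the stationary laws $\pi$ of this chain.

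**Lemma 3:** For every $\zeta>0$ and every integer $T\ge1$,

$$\operatorname{avg}_su_s\ge u_0-\zeta-\frac\kappa{\zeta^2}\left(\lambda+\frac NT\right)-\lambda\tau_T.\tag{10}$$

*Proof:* Let $G_s=\{z\in\mathcal Z:\mathbb E_{\nu_s}\psi_z<u_0-\zeta\}$. By (F2) and (F3), each state belongs to $G_s$ for at most a fraction $\kappa/\zeta^2$ of the indices $s$. A minimizing law $\pi_s$ is supported on $\mathcal Z$, so $u_s\ge u_0-\zeta-\pi_s(G_s)$.

The expected number of visits to $z$ at times $0,\dots,T-1$ is largest when the chain starts at $z$. Hence $T\pi_s(z)\le\sum_{r=0}^{T-1}Q_s^r(z,z)$, and

$$\pi_s(G_s)\le\frac{|G_s|}T+\frac1T\sum_{r=1}^{T-1}\sum_{z\in G_s}Q_s^r(z,z).$$

The inner sum is the expected number of fixed points in $G_s$ of a word drawn from $\nu_s^r$. It vanishes unless $P$ divides $r\lambda$, which happens for at most $T\lambda/P$ values of $r$.

For such an $r$, apply Lemma 2 in each of the $P$ phases. Under $\nu^r$ the law of the fixed point does not depend on $s$. The average of the inner sum over $s$ is therefore at most $P(\kappa/\zeta^2+\tau_T)$. Together with $\operatorname{avg}_s|G_s|\le N\kappa/\zeta^2$, this gives (10). □

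### C. Two Families of Sources

We verify (F2) by a moment bound. Suppose that variables $\xi_a$ are bounded in absolute value by $b$, and are centered and $2q$-wise independent, possibly conditionally on another variable. Then, for $0\le\psi\le1$,

$$\sum_a(\mathbb E\,\xi_a\psi)^2\le8qb^2(\mathbb E\psi)^{2-1/q}.\tag{11}$$

Indeed, for a unit vector $(\gamma_a)$, the conditional $2q$th moment of $\sum_a\gamma_a\xi_a$ is the same as for independent variables. Symmetrization and Khintchine's inequality bound its $L^{2q}$ norm by $2b\sqrt{2q}$. Applying Hölder's inequality and maximizing over $\gamma$ gives (11).

In both families, a *header* announces $s$ to the competitor.

*Family I.* Let $M'=\lfloor M/2\rfloor$ and $\Sigma=[M']\times\{0,1\}$. The decisions are the elements of $\Sigma$. A letter is either a header $s\in\Sigma$, on which every loss is zero, or a vector $x\in\{0,1\}^{M'}$, on which $l((a,e),x)=\mathbf 1\{x_a\ne e\}$.

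A piece is one vector. Under $\nu_{(a,e)}$ its coordinates are independent, with $x_a=e$ having probability $3/4$ and all others uniform. Then $\nu$ is uniform, and (F1) and (F3) hold with $u_0=1/2$. For fixed $e$, the variables $\nu_{(a,e)}/\nu-1$ are independent and centered under $\nu$. So (11) gives (F2) for every $q$, with $\kappa=8q/M'$.

The competitor outputs the last header. It has at most $M$ states and expected loss $1/4$.

*Family II.* This family is binary. Fix integers $q\ge1$ and $m\ge4$, and put

$$w=\left\lfloor\frac{\log_2M}{m+3}\right\rfloor,\qquad\beta=\frac1{16\sqrt{qm}}.$$

Let $\mathbb F$ be the field with $2^{mw}$ elements, written in a fixed basis over $\mathbb F_2$, and let $\Sigma=\mathbb F\times\{0,1\}^w$. A header is the bit 1 followed by $s$. A piece has length $\lambda=4qmw+1$ and consists of

- the bit 0;
- a *query* $v$, listing the coefficients of a polynomial over $\mathbb F$ of degree less than $2q$;
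- an *answer* $y$, made of $w$ groups of $2qm$ bits.

The query is uniform. Given the query and a hidden vector $h\in\{0,1\}^w$, the answer bits are independent, and each bit of group $i$ equals $h_i$ with probability $1/2+\beta$.

For $s=(a,e)$, let $h_s(v)$ be the sum modulo 2 of $e$ and the first $w$ bits of $v(a)$. Under $\nu_s$, with probability $1/2$ we take $h=h_s(v)$. Otherwise $h$ is uniform and independent of $v$. Averaging over $e$ shows that $h$ is uniform and independent of $v$ under $\nu$. This gives (F1).

For (F2), note that

$$\frac{\nu_s(v,y)}{\nu(v,y)}-1=\frac12\Big(2^w\,p_y(h_s(v))-1\Big),$$

where $p_y$ is the posterior law of $h$ given $y$ under $\nu$. The values of a uniform polynomial of degree less than $2q$ are uniform and $2q$-wise independent. So, for fixed $e$ and conditionally on $y$, (11) applies with $b=2^w$. It gives $\kappa=8q\,2^{(2-m)w}$.

For (F3), query bits cannot be predicted. Within a group, consider the laws of the bits seen so far under $h_i=0$ and under $h_i=1$. Each has relative entropy at most $2qm\cdot4\beta^2$ with respect to the uniform law. By Pinsker's inequality, their total variation distance is at most $4\beta\sqrt{qm}=1/4$. Under $\nu$, every prediction of an answer bit therefore errs with probability at least $1/2-\beta/4$. We may take

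$$u_0=(1-1/\lambda)(1/2-\beta/8).$$

The competitor stores $s$ and its position in the current piece or header. It accumulates the affine function $h_s(v)$ in $w$ further bits. This takes $O(\lambda2^{(m+2)w})$ states, which is at most $M$ for large $M$. It predicts the $i$th bit of $h_s(v)$ throughout group $i$, and 0 elsewhere. Its expected loss under $\nu_s$ is $(1-1/\lambda)(1/2-\beta/4)$, which is below $u_0$ by

$$\frac{1-o(1)}{128\sqrt{qm}}.\tag{12}$$

### D. Proof of Theorem 3

Fix a family and a bound $N$. For each $s$, draw an infinite sequence of independent pieces from $\nu_s$. There are finitely many machines with at most $N$ states. By the ergodic theorem for finite Markov chains, almost surely every finite-memory one, from every starting state, has limiting average loss at least its $u_s$. The competitor's average loss, after the header for $s$, tends to its mean.

Fix such realizations and truncate them to a common large number of pieces. Precede each by its header and concatenate them. On this single sequence, every finite-memory machine with at most $N$ states has loss at least the right side of (10), up to an arbitrarily small error.

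(a) Use Family I with $q=\lceil\ln M\rceil$ and $\zeta=(1/4-\epsilon)/4$. For $N\le M^2$ we have $\kappa=O(\ln M/M)$ and $\tau_T^2=O(T\ln M/M)$. Take $T=\lfloor c'_\epsilon M/\ln M\rfloor$, with $c'_\epsilon$ so small that $\tau_T\le\zeta$. If $N\le c_\epsilon M^2/\ln^2M$ with $c_\epsilon$ small enough, then $\kappa\zeta^{-2}(1+N/T)\le\zeta$ for large $M$. The right side of (10) is then at least $1/2-3\zeta>1/4+\epsilon$.

(b) Use Family II with $q=m=\lfloor1/(256\epsilon)\rfloor\ge8$. The gap (12) is at least $2\epsilon-o(1)$. Take

$$\zeta=\epsilon/2,\qquad N=2^{(2q-10)w},\qquad T=2^{(q-7)w}.$$

As $M\to\infty$, we have $\kappa\lambda\to0$, $\ \kappa N/T=O(2^{-w})$ and $\tau_T^2=O(w2^{-w})$. By (10), the excess loss is at least $3\epsilon/2-o(1)$. Finally,

$$\frac{\ln N}{\ln M}\to2-\frac{16}{q+3}>2-2^{12}\epsilon.\qquad\square$$

### E. Proof of Theorem 4

Use Family II with $m=4$ and $q=\lfloor(512\epsilon)^{-2}\rfloor$. The gap (12) is again at least $2\epsilon-o(1)$. Put $N=\lfloor2^{qw/2}\rfloor$ and $r=w^2$.

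Consider a time-invariant finite-memory machine with at most $N$ states. By Lemma 1, each word $\mathbf y$ of $r$ pieces has a unique fixed point. Let $\Phi(\mathbf y)$ be the per-letter loss on $\mathbf y$ from that state. It is also the limiting loss when $\mathbf y$ is repeated, from any starting state.

Under $\nu^r$ and from a fixed starting state, the per-letter loss on each piece lies in $[0,1]$ and has conditional mean at least $u_0$. Let $Y_z$ be the sum of the $r$ shortfalls below $u_0$, taken with their signs, when the starting state is $z$. Hoeffding's lemma gives $\mathbb Ee^{tY_z}\le e^{rt^2/8}$ for $t>0$, and hence $\mathbb E\max_zY_z\le\sqrt{r\ln N/2}$. Therefore

$$\mathbb E_{\nu^r}\Phi\ge u_0-\sqrt{\frac{\ln N}{2r}}.$$

The transcript determines $\Phi$, and $\tau_r^2=O(w^32^{-w})$. Lemma 2 thus gives, uniformly over the machines considered,

$$\operatorname{avg}_s\mathbb E_{\nu_s^r}\Phi\ge u_0-\sqrt{\frac{\ln N}{2r}}-\tau_r=u_0-o(1).$$

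Choose a finite list of pairs $(s,\mathbf y)$ whose empirical law is within $\epsilon/8$, in total variation, of the law under which $s$ is uniform and $\mathbf y\sim\nu_s^r$. For each pair, write the header for $s$ followed by the same large number of copies of $\mathbf y$, and concatenate the results. There are finitely many machines, so one number of copies suffices for all of them.

On this sequence, each machine's loss exceeds the competitor's by at least $2\epsilon-\epsilon/4-o(1)>\epsilon$. For large $M$, we have $N\ge M^{q/15}\ge M^{c/\epsilon^2}$. □

## References

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, pp. 702–732, 2004.

[2] V. Braverman, S. Garg, C. Wang, D. P. Woodruff, and S. Zhou, "Online learning with limited information in the sliding window model," arXiv:2601.03533, 2026.

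[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[4] S. Cifuentes, S. Figueira, A. Bendersky, and M. Moroni, "Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences," arXiv:2612.03834, 2026.

[5] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 38, pp. 1258–1270, 1992.

[6] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," in *Proc. FOCS*, 2014; arXiv:1407.7635.

[7] S. Garg, R. Raz, and A. Tal, "Extractor-based time-space lower bounds for learning," in *Proc. STOC*, 2018.

[8] N. Merhav and M. Feder, "Universal schemes for sequential decision from individual data sequences," *IEEE Trans. Inform. Theory*, vol. 39, no. 4, 1993.

[9] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," in *Proc. FOCS*, 2023; arXiv:2303.01673.

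[10] B. Peng and F. Zhang, "Online prediction in sub-linear space," in *Proc. SODA*, 2023; arXiv:2207.07974.

[11] J. Schneider and K. Vodrahalli, "Online learning with bounded recall," in *Proc. ICML*, 2024; arXiv:2205.14519.

[12] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," in *Proc. STOC*, 2018; arXiv:1612.02526.
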